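\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\Rough}{\mathrm{Rough}}
\newcommand{\Refine}{\mathrm{Refine}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Sublinear-Time Private Algorithm for Community Detection}
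\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact community recovery in the stochastic block model (SBM) under edge differential privacy. The fastest known algorithm, due to Cohen-Addad et al., is $(\eps,\delta)$-private, takes time and space near-linear in the number of edges, and needs average degree $\Omega(\log^{3/2}n)$ when $\eps$ is constant. We give a \emph{purely} $\eps$-private algorithm that does not need to read the whole graph. For unknown edge probabilities $p>q$, it recovers the communities with high probability in time $O(n\log n\cdot p^2/(p-q)^2)$ and with $O(n)$ working space. For a fixed ratio $p/q$ the time is $O(n\log n)$ at every density, which is optimal even without privacy. The privacy budget is optimal up to a constant factor, and at logarithmic degree a constant budget suffices to reach the sharp non-private threshold.

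The algorithm is built from \emph{star tests}. These are random walks that compare a node's degrees to two sets after few probes, and that are private because of their own sampling randomness.
\end{abstract}

\section{Introduction}

Community detection asks for a partition of a network into groups that are more densely connected inside than across. Its standard benchmark is the stochastic block model (SBM). Here $n$ nodes form two hidden communities of equal size, and a pair is joined with probability $p$ inside a community and $q<p$ otherwise. For $p=a\frac{\log n}{n}$ and $q=b\frac{\log n}{n}$, the partition can be recovered exactly if $\sqrt a-\sqrt b>\sqrt2$, and cannot if $\sqrt a-\sqrt b<\sqrt 2$~\cite{ABH,MNS}.

When edges record sensitive relationships, the output should also be differentially private (DP). Until recently this required at least quadratic time for a constant privacy budget. Cohen-Addad, Epasto, Kaplan, Koml\'os and Lattanzi~\cite{source} reduced the time and space to $\widetilde O(|V|+|E|)$, for both the SBM and its directed version (DSBM). Their main theorem gives $(\eps,\delta)$-DP exact recovery with constant probability when
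\begin{equation}\label{eq:old}
\frac{p-q}{\sqrt p}\in\Omega\Big(\sqrt{\frac{\log n}{n}}\Big)\qquad\text{and}\qquad p\in\Omega\Big(\frac{\log(1/\delta)\sqrt{\log n}}{\eps^2 n}\Big),
\end{equation}
where $\delta<1/n$. The resource bounds assume $\eps\ge 1/\poly(\log n)$ and $\delta\geq 1/\poly(n)$. Their boosting step raises the success probability but multiplies the time by a small power of $n$.

In this paper we show that private recovery can be much faster than reading the input. It can in fact be as fast as non-private recovery, with pure privacy and over a larger range of parameters than~\eqref{eq:old}.

\begin{theorem}[Informal version of Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}]\label{thm:main}
For every $\eps>0$ there is an algorithm that is $\eps$-DP on all graphs, is not given $p$ or $q$, and has the following guarantee. Given the adjacency arrays of an SBM or DSBM graph with
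\[
\frac{p-q}{\sqrt p}\ge C\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad p-q\ge C\,\frac{\log n}{\eps n}
\]
for a suitable constant $C$, with probability $1-1/\poly(n)$ it outputs the planted partition in time
\[
O\Big(n\log n\cdot\frac{p^2}{(p-q)^2}\Big).
\]
On every graph it uses $O(n)$ words of working space and $\widetilde O(|V|+|E|)$ time.
\end{theorem}

Theorem~\ref{thm:main} strengthens the main theorem of~\cite{source} in three ways.

\begin{itemize}
\item \emph{Resources.} The time on block models is always $O(|E|)$, and it is $o(|E|)$ once $n(p-q)^2/p\gg\log n$. For constant $p$ and $q$, the time falls from $\widetilde O(n^2)$ to $O(n\log n)$ and the space from $\widetilde O(n^2)$ to $O(n)$. Neither bound depends on $\eps$. In the SBM with $q/p$ and $1-p$ bounded away from zero, no algorithm is faster by more than a constant factor (Proposition~\ref{prop:lower}).

\item \emph{Privacy.} We have $\delta=0$. The budget $\eps=O(\log n/((p-q)n))$ matches, up to a constant factor, the lower bound for pure DP in the SBM~\cite[Theorem 1.5]{chen}.

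\item \emph{Recovery.} Given the first condition, the second follows from $p\ge \log n/(\eps^2n)$. Hence the range contains~\eqref{eq:old}, and the factor $\sqrt{\log n}$ disappears. The formal statement also tracks constants. For $p=a\frac{\log n}n$ and $q=b\frac{\log n}n$ it gives exact recovery in the SBM whenever
\[
\max_{0\le t\le\eps}\big[a(1-e^{-t})-b(e^t-1)\big]>2 .
\]
For $\eps\ge\frac12\log(a/b)$ this is exactly the non-private condition $\sqrt a-\sqrt b>\sqrt2$.
\end{itemize}

\paragraph{Technical overview.}
Our basic operation, introduced in Section~\ref{sec:framework}, compares the degrees of a node to two sets. It samples neighbors one at a time, steps up or down according to the set they lie in, and stops at one of two barriers. The logarithm of each exit probability is Lipschitz in the degrees, with a constant proportional to the distance of that barrier. So the answer is purely private, and its two values can be given different privacy prices.

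An edge affects the tests of both its endpoints, which would normally halve the budget of each. We avoid this with a screening procedure. Nodes repeatedly defend a tentative label in cheap tests. A node that fails stops influencing other nodes, and then receives one final test. Keeping its label in that test is paid for by the unspent budget. Changing its label moves the likelihood ratio in the opposite direction, and so can use the whole budget.

Section~\ref{sec:sbm} applies these tools to block models. We obtain tentative labels by passing sampled votes along an Eulerian tour of blocks, and we find the unknown signal strength by halving a guess. All of this costs a vanishing fraction of $\eps$. The screening step then reuses edges on which the tentative labels depend. We control that dependence through privacy itself: conditioning on a private transcript changes each edge probability only slightly. Section~\ref{sec:lower} shows that the running time cannot be improved.

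\paragraph{Additional related work.}
Without privacy, near-linear time exact recovery is achieved in~\cite{WZS,CMS}. Recovery with limited queries or memory is studied, in other access models, in~\cite{YP,YLP,PZ,basu}.

Several of our ingredients have earlier sources. Updating one block from another comes from~\cite{CMS}. Its private form, along an Eulerian tour with edge-disjoint stars, comes from~\cite{source}. Refining a rough partition by local votes is standard~\cite{ABH,MNS,chen}. Our walk is Wald's sequential test~\cite{wald}, used as a Bernoulli factory~\cite{KO}. Bernoulli factories appear in private sampling in~\cite{SRS}, and sequential tests with added noise are studied in~\cite{MBK}. We also use privacy amplification by sampling~\cite{KLNRS}, privacy loss measured per outcome~\cite{LNRWW}, and the idea of analyzing adaptive data reuse through the posterior of a private transcript~\cite{jung}.

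\paragraph{Private recovery in the stochastic block model.}
Seif et al.~\cite{seif} initiated the study of private exact recovery. Chen et al.~\cite{chen} gave a polynomial-time $(\eps,\delta)$-DP algorithm when $(p-q)n\in\Omega(\log(1/\delta)/\eps^2+\log n/\eps)$. They also gave an exponential-time $\eps$-DP algorithm in the range of Theorem~\ref{thm:main}. Nguyen and Vullikanti~\cite{NV} obtained better constants by semidefinite programming. Recently, Chen, Sridharan and Steurer~\cite{CSS} achieved weak and almost exact recovery under pure DP in polynomial time. Node privacy, where pure exact recovery needs a logarithmic budget, is treated in~\cite{KZ,MKLZ}. To our knowledge, no earlier private algorithm achieves exact recovery in time $o(|E|)$.

\section{Preliminaries}\label{sec:prelim}

Let $|V|=n$, and let $\sigma\in\{\pm1\}^V$ with $\sum_v\sigma_v=0$ encode the \defn{planted partition}. We treat both models at once. Each pair of distinct nodes has $w$ \defn{slots}, where $w=1$ in the SBM and $w=2$ in the DSBM (one slot for each direction). Each slot of $\{u,v\}$ independently holds an edge with probability $p$ if $\sigma_u=\sigma_v$, and with probability $q<p$ otherwise. We write
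\[
N=wn/2,\qquad M=N(p-q),\qquad s=(p-q)/p .
\]

The input consists of read-only \defn{adjacency arrays}. The array of $v$ has known length $\deg(v)$ and lists, in any order, the other endpoint of each edge at $v$. In the directed case it includes both incoming and outgoing edges. Real arithmetic, $\exp$, $\log$, and draws from uniform, geometric and Laplace distributions take unit time. In particular, by skipping geometric gaps, we can \defn{sample an array at rate $\rho$}, keeping each entry independently with probability $\rho$, in expected time $O(1+\rho\deg(v))$.

For $y\in\mathbb R^V$, the \defn{signed degree} $m_v(y)$ is the sum of $y_u$ over the entries $u$ of the array of $v$. A \defn{labeling} is a vector $y\in\{0,\pm1\}^V$. It is \defn{balanced} if $\sum_vy_v=0$. We write $\bal(y)$ for the balanced labeling obtained by zeroing the first $|\sum_v y_v|$ entries of the majority sign. We write $[z]_c$ for $z$ clipped to $[-c,c]$, and $z_+=\max\{z,0\}$. Logarithms are natural.

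Two graphs are \defn{adjacent} if they differ in one slot. An algorithm is \defn{$\eps$-DP} if the probabilities of any set of outputs on adjacent graphs differ by a factor of at most $e^\eps$. As usual, this concerns the output and not the running time or memory accesses.

Our algorithm sees the graph only through randomized subroutines. Its \defn{transcript} $\T$ consists of its own coins and the answers of these subroutines, but not their internal samples. The likelihood $P_G(\T)$ is the product of the conditional probabilities, or densities, of these items. The \defn{loss} of $\T$ is the maximum of $|\log (P_G(\T)/P_{G'}(\T))|$ over adjacent $G,G'$. The loss of a part of $\T$ is defined in the same way from its factors, and the loss of $\T$ is at most the sum of the losses of its parts. If every transcript has loss at most $\eps$, the algorithm is $\eps$-DP.

Throughout, we fix constants $\alpha>0$ and $\gamma\in(0,1/4]$, and set
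\[
\ell=(1+\alpha)\log n,\qquad C_1=6\log(4/\gamma),\qquad \zeta=\frac{\gamma}{12C_1},\qquad R=\lceil1/\zeta\rceil .
\]
One more constant $\eta=\eta(\gamma)\in(0,\zeta/52]$ is fixed in Lemma~\ref{lem:faithful}. Asymptotic notation may depend on $\alpha$ and $\gamma$, but is uniform in $p$, $q$ and $\eps$. We assume $n\ge n_0(\alpha,\gamma)$; for smaller $n$ the algorithm returns a fixed partition. \defn{With high probability} (whp) means with probability $1-O(e^{-2\ell})$. We use the Chernoff, Hoeffding and Bernstein inequalities in their standard forms.

Define the concave function
\[
\phi(t)=-\log\big[(1-p+pe^{-t})(1-q+qe^{t})\big].
\]
Our recovery condition is
\begin{equation}\label{eq:cond}
N\max_{0\le t\le\eps}\phi(t)\ge(1+\gamma)\ell\qquad\text{and}\qquad Ms\ge\gamma\ell .
\end{equation}
The following elementary facts are proved in Appendix~\ref{app:calc}. Part (b) connects~\eqref{eq:cond} to Theorem~\ref{thm:main}.

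\begin{claim}\label{claim:calc}
\emph{(a)} If \eqref{eq:cond} holds, there is $t_0$ with $N\phi(t_0)=(1+\gamma/2)\ell$ and
\[
(1+\gamma/2)\ell/M\le t_0\le\min\{(1-\gamma/4)\eps,\ C_1\ell/M\}.
\]
\emph{(b)} If $(p-q)/\sqrt p\ge\sqrt{32\ell/n}$ and $p-q\ge 8\ell/(\eps n)$, then \eqref{eq:cond} holds.

\noindent\emph{(c)} If $p\le1/2$, the first inequality in \eqref{eq:cond} implies the second.
\end{claim}

For $w=1$, $p=a\frac{\log n}n$ and $q=b\frac{\log n}n$, we have $N\phi(t)/\log n\to\frac12[a(1-e^{-t})-b(e^t-1)]$. Taking $\alpha$ and $\gamma$ small gives the condition stated in the introduction. Its left side equals $(\sqrt a-\sqrt b)^2$ when $t=\frac12\log(a/b)$ is allowed.

\section{Private degree-based algorithms with few probes}\label{sec:framework}

This section holds for arbitrary graphs. Let $D\ge1$ be a public number. It should be thought of as a bound on the degrees, although privacy will not depend on that. Put $\Delta=2D/\zeta$.

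\begin{definition}[Star test]
Let $y$ be a labeling, $0\le\tau\le D$, and $\lambda_+,\lambda_-\ge1/D$. Set
\[
\bar m=[m_v(y)]_D,\qquad \mu=(\bar m-\tau)/\Delta,\qquad h_\pm=\lceil\lambda_\pm\Delta/2\rceil .
\]
Consider a walk from $0$ with independent $\pm1$ steps of mean $\mu$. The \defn{star test} $\Test(v,y,\tau,\lambda_+,\lambda_-)$ answers $+1$ if the walk reaches $h_+$ before $-h_-$, and answers $-1$ otherwise.
\end{definition}

\begin{lemma}\label{lem:test}
Let $P_\pm$ be the probabilities of the two answers.
\begin{enumerate}
\item[(a)] If $m_v(y)$ increases by one, then $\log P_+$ increases by an amount in $[0,\lambda_+/(1-\zeta)]$, and $\log P_-$ decreases by an amount in $[0,\lambda_-/(1-\zeta)]$.
\item[(b)] $P_+\le e^{-\lambda_+(\tau-\bar m)_+}$ and $P_-\le e^{-\lambda_-(\bar m-\tau)_+}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry it is enough to consider $P_+$. Let $\theta=\log\frac{1+\mu}{1-\mu}$. Let $I$ take each value $i\in\{0,\dots,h_++h_--1\}$ with probability proportional to $e^{-\theta i}$. The gambler's ruin formula says that $P_+=\Pr[I<h_-]$. Therefore
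\[
\frac{d}{d\theta}\log P_+=\E[I]-\E[I\mid I<h_-].
\]
This lies in $[0,h_+]$, because
\[
\E[I\mid I<h_-]\le\E[I]\le\E[I\mid I\ge h_+]=h_++\E[I\mid I<h_-].
\]
Since $|\mu|\le\zeta$, a unit increase of $m_v(y)$ increases $\theta$ by an amount between $0$ and $2/(\Delta(1-\zeta^2))$. Also $2h_+/\Delta\le\lambda_++\zeta/D\le(1+\zeta)\lambda_+$. This proves (a).

For (b), note that $1\ge\Pr[I\ge h_+]=e^{-\theta h_+}P_+$, and that $\theta\le2\mu$ when $\mu\le0$.
\end{proof}

\paragraph{Efficient implementation.}
The walk can be run exactly without computing $m_v(y)$.

\begin{lemma}\label{lem:time}
A star test can be implemented in worst-case time $O(1+\deg(v))$ and constant space. If $\deg(v)\le D$ and $\lambda=\max\{\lambda_+,\lambda_-\}$, its expected time is also
\[
O\big(\lambda D^2\min\{\lambda,\ 1/|m_v(y)-\tau|\}\big).
\]
\end{lemma}

\begin{proof}
If $\deg(v)>D$, read the whole array and draw the answer from the gambler's ruin formula. Otherwise, generate each step in one of three ways. With probability $\deg(v)/\Delta$, read a uniformly random entry $u$ and step by $y_u$, using a fair sign if $y_u=0$. With probability $\tau/\Delta$, step by $-1$. With the remaining probability, use a fair sign. The step has mean $\mu$. If the walk has not ended after $\deg(v)$ steps, read the whole array and draw the answer from the formula, starting at the current position.

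Let $h=\max\{h_+,h_-\}=O(\lambda D)$. The walk ends no later than its exit from $(-h,h)$. The expected exit time is $h^2$ if $\mu=0$. Otherwise, by Wald's identity, it is $h\tanh(h\theta/2)/\mu\le\min\{2h^2,h/|\mu|\}$.
\end{proof}

We need two simpler subroutines as well.

\begin{definition}[Votes and scores]
Let $y$ be a labeling.
\begin{itemize}
\item $\Vote(v,y,\rho,\kappa)$ samples the array of $v$ at rate $\rho$ and sums $y_u$ over the sampled entries to get $S$. It answers with a random sign of mean $[\kappa S]_{1/2}$.
\item $\Score(y,L)$, for $L\ge1$, samples every array at rate $1/L$. It sums $y_vy_u$ over all $v$ and all sampled entries $u$ of the array of $v$ to get $S$. It answers $\frac Ln(S+\Lap(1))$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:simple}
A vote has loss at most $2\rho\kappa$, and its law depends only on the slots between $v$ and the support of $y$. A score has loss at most $4/L$.
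\end{lemma}

\begin{proof}
Each answer of a vote has probability at least $1/4$. An extra entry $u$ changes this probability by at most $\rho\kappa|y_u|/2$. For a score, an extra entry multiplies the density of the answer by a factor between $1-(1-e^{-1})/L\ge e^{-1/L}$ and $1+(e-1)/L\le e^{2/L}$. An edge contributes two entries.
\end{proof}

\subsection{Framework for private refinement}

Algorithm~\ref{alg:refine} corrects a tentative partition $x$. We call the tests in its first loop \defn{screenings} and those in its second loop \defn{appeals}.

\begin{algorithm}[ht]
\caption{$\Refine(x,\tau,\lambda)$}\label{alg:refine}
\textbf{Input:} $x\in\{\pm1\}^V$, a threshold $\tau\in[0,D]$, a budget $\lambda\ge 2R/D$

\textbf{Output:} A bipartition of $V$
\begin{algorithmic}[1]
\STATE $\beta\gets\lambda/(2R)$; $A\gets V$; $y^1\gets\bal(x)$
\FOR{$j=1,\dots,R$}
\STATE Run $\Test(v,x_vy^j,\tau,\beta,\beta)$ for every $v\in A$
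\STATE Remove from $A$ each $v$ whose answer was $-1$, and set $j(v)\gets j$
\STATE $y^{j+1}\gets\bal(x\mathbf 1_A)$, where $x\mathbf 1_A$ equals $x$ on $A$ and $0$ elsewhere
\ENDFOR
\STATE $\hat\sigma\gets x$
\FOR{$v\notin A$}
\STATE $\hat\sigma_v\gets x_v\cdot\Test\big(v,\,x_vy^{R+1},\,0,\,2\beta(R-j(v)+1),\,\lambda\big)$
\ENDFOR
\RETURN $\hat\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy of refinement]\label{thm:refine}
Every transcript of $\Refine(x,\tau,\lambda)$ has loss at most $\frac{1+\zeta}{1-\zeta}\lambda$.
\end{theorem}

\begin{proof}
Fix a transcript, which fixes every $y^j$, and a slot between $u$ and $v$. Only tests of $u$ and $v$ can be affected by this slot. Since $y^j_u\in\{0,x_u\}$ and $y^j_v\in\{0,x_v\}$, filling the slot changes the signed degree in each such test by $0$ or by $x_ux_v$. Order the two adjacent graphs so that all these changes are $0$ or $+1$.

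By Lemma~\ref{lem:test}(a), answers $+1$ then contribute nonnegative terms to the log-likelihood ratio, and answers $-1$ contribute nonpositive terms. It suffices to bound the two totals separately. We omit the common factor $1/(1-\zeta)$.

Each of $u$ and $v$ fails at most one screening. At most one appeal is affected, because $y^{R+1}$ vanishes on all nodes that appeal. So the negative terms total at most $2\beta+\lambda$ in absolute value.

If neither node is removed, the positive terms total at most $2R\beta=\lambda$. Otherwise, let $j$ be the first round in which one of them, say $v$, is removed. After that round $v$ is not screened, and $y^i_v=0$ for $i>j$, so no later test of $u$ is affected. The positive terms thus come from at most $2j-1$ screenings and the appeal of $v$. They total at most
\[
(2j-1)\beta+2\beta(R-j+1)=\lambda+\beta .
\]
The theorem follows since $2\beta\le\zeta\lambda$.
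\end{proof}

\section{Directed and Undirected Stochastic Block Models}\label{sec:sbm}

Algorithm~\ref{alg:main} is our recovery algorithm for both models. It first estimates a degree bound $D$. It then tries decreasing guesses $L$ for $M$. For each guess it computes a tentative partition with the intermediate algorithm $\Rough$ of Section~\ref{sec:rough}. The first partition whose score reaches the guess is refined and returned.

\begin{algorithm}[ht]
\caption{$\mathrm{SublinearPrivateRecovery}(G,\eps)$}\label{alg:main}
\textbf{Input:} Adjacency arrays of a graph $G=(V,E)$, a privacy parameter $\eps$

\textbf{Output:} A bipartition of $V$
\begin{algorithmic}[1]
\STATE $\eps_0\gets\min\{\zeta\eps/2,\ n^{-1/2}\}$
\STATE $\hat d\gets\frac2n(|E|+\Lap(1/\eps_0))$, clipped to $[1,2n]$
\STATE $D\gets$ the least power of two that is at least $10\hat d/\gamma$; $L\gets D$
\WHILE{$L\ge\max\{\ell/(4\eps),\ \ell^{1/3}\sqrt D\}$}
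\STATE $x\gets\Rough(D,L)$; $\widehat M\gets\Score(\bal(x),L)$
\IF{$\widehat M\ge L$}
\STATE $\tau\gets(1-\zeta)\min\{\widehat M,D\}$; $\lambda\gets\min\{(1-3\zeta)\eps,\ 2C_1\ell/L\}$
\RETURN $\Refine(x,\tau,\lambda)$
\ENDIF
\STATE $L\gets L/2$
\ENDWHILE
\RETURN a fixed bipartition
\end{algorithmic}
\end{algorithm}

The loop condition gives $\lambda\ge\ell/(5L)\ge2R/D$, so the call to $\Refine$ is always valid. The rest of this section proves the following two theorems.

\begin{theorem}\label{thm:privacy}
For every $\eps>0$, Algorithm~\ref{alg:main} is $\eps$-DP. On every graph it uses $O(n)$ words of working space and $O((|V|+|E|)\log^{3/2}n)$ time.
\end{theorem}

\begin{theorem}\label{thm:accuracy}
Let $n\ge n_0(\alpha,\gamma)$, and let $p>q$ and $\eps$ satisfy~\eqref{eq:cond}. Let $G$ be drawn from the SBM or DSBM with any planted partition. With probability at least $1-n^{-\alpha}$, Algorithm~\ref{alg:main} outputs the planted partition in time $O(n\log n/s^2)$.
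\end{theorem}

Under~\eqref{eq:cond}, this time is $O(nNp)$, which is $O(|E|)$ whp, because $Nps^2=Ms\ge\gamma\ell$.

\subsection{Intermediate Algorithm}\label{sec:rough}

Algorithm~\ref{alg:rough} uses an absolute constant $\Lambda\ge1$, fixed in Lemma~\ref{lem:rough}, and the constant $\Lambda'=288\log(2/\eta)$. Pairing the nodes keeps the labeling $y$ balanced at every step.

\begin{algorithm}[ht]
\caption{$\Rough(D,L)$}\label{alg:rough}
\textbf{Input:} Numbers $D\geq 1$ and $L$ with $\ell^{1/3}\sqrt D\le L\le D$

\textbf{Output:} A vector $x\in\{\pm1\}^V$
\begin{algorithmic}[1]
\STATE $B\gets$ the least odd integer with $\binom B2\ge6\ell$; $T\gets\binom B2$; $k\gets2\lfloor n/(2B)\rfloor$
\STATE Order $V$ uniformly at random, and cut the first $Bk$ nodes into $B$ blocks of size $k$
\STATE Split each block into pairs of consecutive nodes
\STATE $U_0,U_1,\dots,U_T\gets$ an Eulerian tour of the complete graph on the blocks
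\STATE $\kappa\gets L/(32\Lambda D)$; $\rho\gets\Lambda n/(\kappa kL)$; $y\gets0$
\FOR{$i=1,\dots,T$}
\STATE $\xi_v\gets\Vote(v,y,\rho,\kappa)$ for every $v\in U_i$
\STATE Reset $y$ to $0$; for each pair $(v,v')$ of $U_i$, set $y_v\gets(\xi_v-\xi_{v'})/2$ and $y_{v'}\gets-y_v$
\ENDFOR
\STATE $x_v\gets\Test\big(v,y,0,\frac{\Lambda'n}{kL},\frac{\Lambda'n}{kL}\big)$ for every $v\in V$
\RETURN $x$
\end{algorithmic}
\end{algorithm}

Both $B$ and $n/k$ are $\Theta(\sqrt\ell)$. Hence $\rho=O(BD/L^2)=O(\ell^{-1/6})\le1$. Also $\kappa\le1/32$.

\begin{lemma}\label{lem:roughcost}
Every transcript of $\Rough(D,L)$ has loss $O(\sqrt\ell/L)$. The time is always $O(\sqrt\ell\,(n+|E|))$. If all degrees are at most $D$, the expected times of its calls, each conditioned on the past, sum to $O(n\ell D^2/L^2)$.
\end{lemma}

\begin{proof}
The tour uses each pair of blocks once, so a slot affects at most one vote. It also affects at most two tests. Each of these calls has loss $O(n/(kL))=O(\sqrt\ell/L)$, by Lemmas~\ref{lem:test} and~\ref{lem:simple}.

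Each node votes fewer than $B$ times, which gives the worst-case time. If degrees are at most $D$, the votes cost $O(Tk(1+\rho D))=O(n\ell D^2/L^2)$ in expectation. By Lemma~\ref{lem:time}, each of the $n$ tests costs $O(B^2D^2/L^2)=O(\ell D^2/L^2)$ in expectation.
\end{proof}

For the rest of this subsection, assume the hypotheses of Theorem~\ref{thm:accuracy}. Call $D$ \defn{admissible} if $9Np/\gamma\le D\le41Np/\gamma$. Since $M^2=Ms\cdot Np$, an admissible $D$ satisfies
\begin{equation}\label{eq:scales}
D/M=O(1/s),\qquad \sqrt D/M=O(\ell^{-1/2}),\qquad \ell/M\le s/\gamma .
\end{equation}

\begin{lemma}\label{lem:graph}
Whp, the value $D$ in Algorithm~\ref{alg:main} is admissible, all degrees are at most $9Np/\gamma$, and every balanced labeling $y$ satisfies
\begin{equation}\label{eq:disc}
\sum_v\Big|m_v(y)-\sigma_vM\frac{\langle y,\sigma\rangle}n\Big|=O\Big(n+n\sqrt{p\|y\|_1}\Big).
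\end{equation}
\end{lemma}

\begin{proof}
We have $Np\ge\gamma\ell$, and $\eps Np\ge\eps M\ge\ell$ by Claim~\ref{claim:calc}(a). So the Laplace noise exceeds $nNp/\ell$ in absolute value with probability $e^{-\Omega(\sqrt n)}$. Together with a Chernoff bound for $|E|$, this gives $\hat d=(1+o(1))N(p+q)$ whp, and then $D$ is admissible. Each degree has mean at most $2Np$, so it exceeds $9Np/\gamma$ with probability at most $2^{-9Np/\gamma}\le e^{-6\ell}$.

For~\eqref{eq:disc}, fix a balanced $y$ and a vector $\chi\in\{\pm1\}^V$. Balance gives $\E m_v(y)=\sigma_vM\langle y,\sigma\rangle/n-wpy_v$. The sum $\sum_v\chi_vm_v(y)$ is a linear combination of at most $2n\|y\|_1$ independent slots, with coefficients in $[-2,2]$. By Bernstein's inequality, it exceeds its mean by more than $O(n+n\sqrt{p\|y\|_1})$ with probability at most $e^{-3n}$. Take a union bound over the at most $6^n$ pairs $(y,\chi)$.
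\end{proof}

We next show that a vote amplifies any correlation with $\sigma$, however small.

\begin{lemma}\label{lem:response}
Let $D$ be admissible and $L\le2M$. Fix a balanced labeling $y$ supported on a block that does not contain $v$, with $z=\langle y,\sigma\rangle\ge0$. Over the randomness of the graph and the vote,
\[
\E[\sigma_v\Vote(v,y,\rho,\kappa)]\ge\min\Big\{\frac{\Lambda z}{4k},\frac1{16}\Big\}.
\]
\end{lemma}

\begin{proof}
The entries of $y$ sum to $z/2$ on the community $\sigma=+1$, and to $-z/2$ on the other. Match as many opposite entries as possible inside each community. With $r=wz/2$, this shows that $\sigma_vS$ is distributed as
\[
\Xi+\Bin(r,\rho p)-\Bin(r,\rho q),
\]
where the three terms are independent and $\Xi$ is symmetric. The case $r=0$ is then immediate, so let $r\geq1$.

For $a\in[\rho q,\rho p]$, let $\psi(a)$ be the mean of $[\kappa(\Xi+\Bin(r,a)-\Bin(r,\rho q))]_{1/2}$. We must bound $\psi(\rho p)$, and $\psi(\rho q)=0$ by symmetry. Put $S'=\Xi+\Bin(r-1,a)-\Bin(r,\rho q)$. Then
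\[
\psi'(a)=r\,\E\big([\kappa S'+\kappa]_{1/2}-[\kappa S']_{1/2}\big)\ge r\kappa\Pr[|\kappa S'|\le7/16].
\]
Suppose $r\kappa(a-\rho q)\le1/8$. Then $|\E\kappa S'|\le1/8+\kappa\le3/16$, and
\[
\operatorname{Var}(\kappa S')\le\kappa^2wk\rho p=\frac{wnp}{32D}\le\frac1{32}.
\]
Chebyshev's inequality gives $\psi'(a)\ge r\kappa/2$ for these $a$. Since $\psi'\ge0$ everywhere, integration yields $\psi(\rho p)\ge\frac12\min\{r\kappa\rho(p-q),1/8\}$. Finally, $r\kappa\rho(p-q)=\Lambda zM/(kL)\ge\Lambda z/(2k)$.
\end{proof}

\begin{lemma}\label{lem:rough}
Fix an admissible $D$ and $L\in(M/4,2M]$, independently of the graph. Whp, the output of $\Rough(D,L)$ differs from $\sigma$ or from $-\sigma$ in at most $\eta n$ entries.
\end{lemma}

\begin{proof}
Call a pair \emph{mixed} if its nodes lie in different communities. Given the earlier pairs of its block, a pair is mixed with probability at least $0.49$, since $k=o(n)$. So whp every block has at least $k/3$ nodes in mixed pairs. Condition on such an ordering.

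Let $z_i=\langle y,\sigma\rangle$ after step $i$, with $z_0=0$. By construction, $z_i$ is the sum of $\sigma_v\xi_v$ over the nodes in mixed pairs of $U_i$. No earlier vote depends on the slots between $U_{i-1}$ and $U_i$. Hence, given the earlier answers, these summands are independent signs, each taking both values with probability at least $1/4$.

This has two consequences. First, Lemma~\ref{lem:response}, applied with $\sigma$ or $-\sigma$, shows that the conditional mean of $z_i$ has absolute value at least
\[
\nu_i=\min\{\Lambda|z_{i-1}|/12,\ k/48\}.
\]
Second, each value of $z_i$ has conditional probability at most $C_0/\sqrt k$, for an absolute constant $C_0$. Indeed, each summand is an equal mixture of a fair sign and another sign, so with probability $1-e^{-\Omega(k)}$ the sum contains $\Omega(k)$ fair signs.

Set $K_0=20C_0$, $\Lambda=36+6K_0^2$, and $\Psi(z)=\exp(-K_0|z|/\sqrt k)$. We claim that
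\begin{equation}\label{eq:drift}
\E[\Psi(z_i)\mid\text{earlier answers}]\le\Psi(z_{i-1})/e+e^{-\Omega(\sqrt k)} .
\end{equation}
Let $a=K_0|z_{i-1}|/\sqrt k$. If $a\le1$, the bound on point probabilities shows that the left side is at most
\[
\frac{C_0}{\sqrt k}\Big(1+\frac{2\sqrt k}{K_0}\Big)\le e^{-2}\le e^{-a-1}.
\]
If $a>1$, Hoeffding's lemma bounds it by $\exp(-K_0\nu_i/\sqrt k+K_0^2/2)$. This is $e^{-\Omega(\sqrt k)}$ when $\nu_i=k/48$. Otherwise it equals $\exp(-(3+K_0^2/2)a+K_0^2/2)\le e^{-a-1}$. This proves~\eqref{eq:drift}.

At step $i=\lceil4\ell\rceil$ we therefore have $\E\Psi(z_i)\le2e^{-4\ell}$. By Markov's inequality, whp $|z_i|\ge2\ell\sqrt k/K_0$. From then on, Hoeffding's inequality gives
\[
|z_i|\ge\tfrac23\nu_i\ge\min\{2|z_{i-1}|,\ k/72\}
\]
at each step, except with probability $e^{-\Omega(\ell^2)}$. More than $\log_2n$ steps remain, so whp $|z_T|\ge k/72$. Replacing $\sigma$ by $-\sigma$ if necessary, assume $z_T\ge k/72$.

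Apply~\eqref{eq:disc} to the final $y$, which has $\|y\|_1\le k$. The number of nodes with $\sigma_vm_v(y)<Mk/(144n)$ is
\[
O\Big(\frac{n^2(1+\sqrt{pk})}{kM}\Big)=O\Big(n\,\frac{B+\sqrt{BD}}M\Big)=o(n),
\]
by~\eqref{eq:scales}. Whp all degrees are at most $D$, so no clipping occurs in the tests. By Lemma~\ref{lem:test}(b), each remaining node is mislabeled with probability at most $e^{-\Lambda'M/(144L)}\le\eta/2$. The tests are independent given $G$ and $y$, so Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:search}
Whp, Algorithm~\ref{alg:main} calls $\Refine$ with an admissible $D$, with $L\in(M/4,2M]$, with $x$ differing from $\sigma$ or $-\sigma$ in at most $\eta n$ entries, and with
\[
(1-2\zeta)M\le\tau\le(1-3\zeta/4)M,\qquad t_0\le\lambda\le8C_1\ell/M .
\]
\end{lemma}

\begin{proof}
Imagine that $\Rough(D,L)$ is run in advance, with independent coins, for every valid pair of powers of two. Only $O(1)$ of these pairs meet the hypotheses of Lemma~\ref{lem:rough}. Whp its conclusion holds for all of them, so the dependence of $D$ on the graph is harmless.

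Assume the conclusion of Lemma~\ref{lem:graph}. In a call $\Score(y,L)$, the sum $S$ has conditional mean $\frac1L\sum_vy_vm_v(y)$ and variance at most $nD/L=O(n^{3/2})$. By Bernstein's inequality, whp $S+\Lap(1)$ is within $n^{0.9}$ of that mean in every call. Then~\eqref{eq:disc} and~\eqref{eq:scales} give
\[
\widehat M=M\langle y,\sigma\rangle^2/n^2\pm o(M+L).
\]
In particular, no guess $L>2M$ is accepted.

For $L\in(M/4,2M]$, we have $|\langle x,\sigma\rangle|\ge(1-2\eta)n$, and balancing zeroes at most $2\eta n$ entries. So $|\langle y,\sigma\rangle|\ge(1-4\eta)n$, and
\[
(1-9\eta)M\le\widehat M\le(1+\eta)M .
\]
All these guesses satisfy the loop condition, by~\eqref{eq:scales} and $\eps M\ge\ell$. The guess in $(M/4,M/2]$ is therefore accepted, unless an earlier one is. The bounds on $\tau$ follow from $\eta\le\zeta/52$. The bounds on $\lambda$ follow from Claim~\ref{claim:calc}(a) and $3\zeta\le\gamma/4$.
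\end{proof}

\subsection{Privacy of the Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The edge count has loss at most $\eps_0\le\zeta\eps/2$. By Lemmas~\ref{lem:simple} and~\ref{lem:roughcost}, the calls to $\Rough$ and $\Score$ for a guess $L$ have loss $O(\sqrt\ell/L)$. These bounds grow geometrically, and every guess tried is at least $\ell/(4\eps)$. So they sum to $O(\eps/\sqrt\ell)\le\zeta\eps/2$. By Theorem~\ref{thm:refine}, refinement has loss at most
\[
\frac{(1+\zeta)(1-3\zeta)}{1-\zeta}\,\eps\le(1-\zeta)\eps .
\]
Every transcript thus has loss at most $\eps$.

There are $O(\log n)$ guesses, each taking time $O(\sqrt\ell\,(n+|E|))$, and refinement tests each node at most $R+1$ times. Sampled entries are added to a counter and never stored, so $O(1)$ words per node suffice.
\end{proof}

\subsection{Proof of Correctness}

Assume the hypotheses of Theorem~\ref{thm:accuracy}. Whenever the conclusion of Lemma~\ref{lem:search} holds, we choose the global sign of $\sigma$ so that $x$ is close to $\sigma$. We refer to the appeals as round $R+1$. A node $v$ is \defn{regular} in round $j$ if $|m_v(y^j)-\sigma_vM|\le\zeta M/4$.

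\begin{lemma}\label{lem:survive}
Whp, for every $j\le R+1$, the labeling $y^j$ differs from $\sigma$ in at most $6\eta n$ entries, and all but $O(n\sqrt D/M)$ nodes are regular in round $j$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:search}. We show by induction that each screening round removes at most $\eta n/R$ nodes with $x_v=\sigma_v$.

Suppose this holds before round $j$. Then $x\mathbf 1_A$ differs from $\sigma$ in at most $2\eta n$ entries, and balancing changes at most $4\eta n$ more. In particular, $\langle y^j,\sigma\rangle\ge(1-12\eta)n$. By~\eqref{eq:disc}, all but $O(n\sqrt D/M)=o(n)$ nodes satisfy $|m_v(y^j)-\sigma_vM|\le13\eta M\le\zeta M/4$.

If $j\le R$, a regular node with $x_v=\sigma_v$ is screened with signed degree at least $\tau+\zeta M/2$. By Lemma~\ref{lem:test}(b), it is removed with probability at most $e^{-\beta\zeta M/2}$. This is $o(1)$, because $\beta M\ge t_0M/(2R)\ge\ell/(2R)$. The tests of a round are independent given the graph and the past. So Hoeffding's inequality gives the induction step, except with probability $e^{-\Omega(n)}$.
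\end{proof}

Exact recovery requires control of every node, including the irregular ones. Call round $j$ \defn{faithful} for $v$ if $|m_v(y^j)-m_v(\sigma)|\le\zeta M$. Since $y^j$ depends on the edges at $v$, a direct Chernoff bound is not available. We condition on the transcript instead.

\begin{lemma}\label{lem:faithful}
If $\eta$ is small enough in terms of $\gamma$, then whp every round is faithful for every node.
\end{lemma}

\begin{proof}
Fix a complete transcript $\T$ that satisfies the conclusion of Lemma~\ref{lem:search}, and in which each $y^j$ differs from $\sigma$ in at most $6\eta n$ entries. For the given planted partition, these are properties of $\T$ alone, and they hold whp. In this proof $C_2,C_3,C_4$ depend on $\gamma$ but not on $\eta$.

As in the proof of Theorem~\ref{thm:privacy}, the loss of $\T$ is at most $n^{-1/2}+O(\sqrt\ell/M)+2\lambda$. The first two terms are $o(s)$, because $s^2\ge\gamma\ell/n$ and $\ell/M\le s/\gamma$. The last is at most $16C_1s/\gamma$. So the loss is at most $C_2s$, with $C_2=17C_1/\gamma$.

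Now consider the law of $G$ given $\T$. By Bayes' rule, the odds that a slot is filled, given $\T$ and all other slots, are within a factor $e^{C_2s}$ of its prior odds. The prior probability is $p$ or $(1-s)p$. So the conditional probability $\pi$ satisfies
\[
|\pi-p|\le C_3sp .
\]
By averaging, the same bound holds given $\T$ and any subset of the other slots.

Fix $v$ and $j$, and let $c=y^j-\sigma$. This vector is determined by $\T$. Its entries lie in $[-2,2]$ and sum to zero. Let $\theta=\pm8s/(\gamma\zeta)$. Reveal one at a time the slots from $v$ to the support of $c$, of which there are at most $12\eta N$. A slot to $u$ contributes to the moment generating function a conditional factor
\[
1+\pi(e^{\theta c_u}-1)\le\exp(p\theta c_u+C_4ps^2).
\]
The linear terms sum to $-wp\theta c_v=O(1)$. Since $Nps^2=Ms$, we obtain
\[
\E\big[e^{\theta m_v(c)}\mid\T\big]\le\exp\big(O(1)+12C_4\eta Ms\big).
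\]
Fix $\eta=\min\{\zeta/52,\ 1/(12C_4\gamma)\}$. Markov's inequality, for both signs of $\theta$, gives
\[
\Pr\big[|m_v(c)|>\zeta M\mid\T\big]=O\big(e^{Ms/\gamma-8Ms/\gamma}\big)=O(e^{-7\ell}).
\]
A union bound over $v$ and $j$ finishes the proof.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
\emph{Recovery.} Condition on $G$ and on the transcript before $\Refine$, and suppose that they satisfy the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:search}. Fix a node $v$, and put
\[
M_v=\sigma_vm_v(\sigma),\qquad X=\big(\min\{M_v-\zeta M,\ \tau\}\big)_+ .
\]
Let $F_v$ be the event that $\hat\sigma_v\ne\sigma_v$ and all rounds are faithful for $v$. We claim that $F_v$ has conditional probability at most $(R+1)e^{-\lambda X}$. We may assume $X>0$. Whether a round is faithful is determined before its tests are run, so we can apply Lemma~\ref{lem:test}(b) one round at a time.

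Suppose $x_v=\sigma_v$. Then $F_v$ requires the answer $-1$ in an appeal with signed degree at least $X$. This has probability at most $e^{-\lambda X}$.

Suppose $x_v=-\sigma_v$. In a faithful round, the signed degree in the test of $v$ is at most $-X$, while $\tau\ge X$. So $v$ passes a screening with probability at most $e^{-2\beta X}$. The part of $F_v$ in which $v$ is never removed thus has probability at most $e^{-2R\beta X}=e^{-\lambda X}$. The part in which $v$ is removed in round $j$ and keeps its label on appeal has probability at most
\[
e^{-2\beta(j-1)X}\,e^{-2\beta(R-j+1)X}=e^{-\lambda X}.
\]
Summing over these $R+1$ cases proves the claim.

Since $\lambda\ge t_0$ and $\tau\ge(1-2\zeta)M$, we have
\[
e^{-\lambda X}\le e^{2\zeta t_0M}\big(e^{-t_0M_v}+e^{-t_0M}\big).
\]
The right side depends only on $G$. Under the block model,
\[
\E e^{-t_0M_v}=(1-p+pe^{-t_0})^{N-w}(1-q+qe^{t_0})^N\le e^{wt_0-N\phi(t_0)}=O(e^{-(1+\gamma/2)\ell}),
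\]
where we used $t_0\le C_1\ell/M\le C_1/\gamma$. Claim~\ref{claim:calc}(a) also gives $t_0M\ge(1+\gamma/2)\ell$ and $2\zeta t_0M\le\gamma\ell/6$. Sum over $v$ and add the failure probabilities of the preceding lemmas. The output is wrong with probability
\[
O\big(ne^{-(1+\gamma/3)\ell}+e^{-2\ell}\big)=o(n^{-\alpha}).
\]

\emph{Running time.} Split the work on the arrays into \emph{pieces}: a vote, a test, or the sampling of one array for a score. Let $Y_i$ be the time of piece $i$, and let $e_i$ be its expectation given the graph and the past. We first bound $\sum_ie_i$ when the conclusions of Lemmas~\ref{lem:graph}, \ref{lem:search} and~\ref{lem:survive} hold.

A guess $L$ contributes $O(n\ell D^2/L^2)$ for $\Rough$, by Lemma~\ref{lem:roughcost}, and $O(nD/L)$ for its score. The first bound also covers all bookkeeping. The last guess exceeds $M/4$, so the geometric sum over guesses is $O(n\ell D^2/M^2)$.

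In each round of $\Refine$, the signed degree of a regular node is at distance at least $\zeta M/2$ from the threshold of its test, whether or not $x_v$ is correct. By Lemma~\ref{lem:time}, this test has expected cost $O(\lambda D^2/M)$. Any other test has expected cost $O(\min\{D,\lambda^2D^2\})=O(\lambda D^{3/2})$, and there are $O(n\sqrt D/M)$ of those. Each of the $R+1$ rounds therefore contributes $O(n\lambda D^2/M)=O(n\ell D^2/M^2)$. By~\eqref{eq:scales}, whp $\sum_ie_i=O(n\ell/s^2)$.

Finally, $Y_i\le cn$ always holds for a constant $c$. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp(\sum_{i\le j}(Y_i-2e_i)/(cn))$ is a supermartingale in $j$. By Markov's inequality, whp $\sum_iY_i\le2\sum_ie_i+2cn\ell=O(n\ell/s^2)$.
\end{proof}

\section{Optimality of the running time}\label{sec:lower}

To confirm that the time in Theorem~\ref{thm:accuracy} has the right order, we give a change-of-measure lower bound that does not assume privacy. A \defn{query} asks for the degree of a node, for one entry of an array, or for whether two nodes are adjacent. The arrays are in independent, uniformly random orders.

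\begin{proposition}\label{prop:lower}
Consider the SBM with $\gamma p\le q<p\le1-\gamma$ and $Ms\ge\gamma\log n$. Suppose that an algorithm, which may know $p$ and $q$, outputs the planted partition within $Q$ queries with probability at least $1/3$, for every planted partition. Then $Q=\Omega(n\log n/s^2)$.
\end{proposition}

\begin{proof}
Suppose $1\le Q\le cn\log n/s^2$ for a small constant $c$, and let $K=\lceil16Q/n\rceil$. Hidden constants below do not depend on $c$. A query \emph{touches} the at most two nodes that it names or returns. For $u,v$ with $\sigma_u=1$ and $\sigma_v=-1$, let $\mathcal E$ be the event that the output is the partition $\sigma$ and each of $u,v$ is touched at most $K$ times.

In a run with at most $Q$ queries, at most $n/8$ nodes are touched more than $K$ times. So $\Pr_\sigma[\mathcal E]$ averages at least $1/6$ over the $n^2/4$ pairs $(u,v)$, and $\Omega(n^2)$ pairs have $\Pr_\sigma[\mathcal E]\ge1/12$. Fix such a pair, and let $\sigma'$ be $\sigma$ with $u$ and $v$ exchanged. We will show that
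\begin{equation}\label{eq:change}
\Pr\nolimits_{\sigma'}[\mathcal E]\ge\Omega(1)\cdot e^{-O(Ks^2)} .
\end{equation}
Sum this over all $\sigma$ and all such pairs. For each $\sigma'$, the events in the sum are disjoint. Hence $1\ge\Omega(n^2)\,n^{-O(c)}$, which is false for small $c$.

\emph{Conditioning.} Let $W_1$ and $W_2$ be the nodes other than $u,v$ that have label $+1$ and $-1$, respectively, and are adjacent to exactly one of $u,v$. Let $H$ describe the whole graph, except for whether each node of $W_1\cup W_2$ is attached to $u$ or to $v$. Then $H$ has the same law under $\sigma$ and $\sigma'$. Let $X_i$ count the nodes of $W_i$ attached to $u$, and put
\[
\bar p=p(1-q),\qquad \bar q=q(1-p),\qquad \pi=\frac{\bar p}{\bar p+\bar q},\qquad \omega=\Big(\frac n2-1\Big)(\bar p+\bar q).
\]
By our assumptions, $\pi$ is bounded away from $0$ and $1$, $2\pi-1=O(s)$, $\omega=\Theta(np)\to\infty$, and $K\le O(c\omega)+1$.

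Given $H$, the counts $X_1,X_2$ are independent binomials. Their success probabilities are $\pi,1-\pi$ under $\sigma$, and $1-\pi,\pi$ under $\sigma'$. Given $(H,X)$, the graph is uniform among the consistent graphs under both hypotheses.

By Chebyshev's inequality, with $\Pr_\sigma$-probability at least $47/48$ the numbers $|W_1|,|W_2|,X_1,X_2$ are within $O(\sqrt\omega)$ of $\omega,\omega,\pi\omega,(1-\pi)\omega$. With probability at least $1/24$ we have $\Pr[\mathcal E\mid H,X]\ge1/24$. Fix $(H,X)$ with both properties. Set $g=\lfloor(2\pi-1)\omega\rfloor$ and $X'=(X_1-g,X_2+g)$. By Stirling's formula, $\Pr_\sigma[X\mid H]$ and $\Pr_{\sigma'}[X'\mid H]$ are both $\Theta(1/\omega)$.

\emph{Comparing executions.} We compare the algorithm given $(H,X)$ and given $(H,X')$. All degrees agree in these two cases. Call a query an \emph{exposure} if it reveals the attachment of a node of $W_1\cup W_2$ for the first time. Each exposure touches $u$ or $v$. So $\mathcal E$ is determined by the execution stopped at exposure $2K+1$.

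The probability of a history of answers is the same for all graphs consistent with it, since it depends only on the degrees. Thus the graph remains uniform among the consistent ones. It follows that the probability that the next query is an exposure, and the law of its answer when it is not, agree in the two cases.

An exposure makes one binary choice. Either it decides whether a specified node is attached to $u$, or it decides whether a new entry in the array of $u$ or $v$ lies in $W_1$. In the latter case, the entry is then uniform among the unexposed nodes of the chosen set. The probability of the binary choice is a ratio of counts of unexposed attachments. For small $c$, all four such counts remain $\Theta(\omega)$. In the two cases, the denominators agree and the numerators differ by $g=O(s\omega)$. So each exposure contributes $O(s^2)$ to the Kullback--Leibler divergence.

By the chain rule, the stopped executions have divergence $O(Ks^2)$. By data processing, this divergence is at least
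\[
\Pr[\mathcal E\mid H,X]\,\log\frac1{\Pr[\mathcal E\mid H,X']}-\log2 .
\]
Hence $\Pr[\mathcal E\mid H,X']\ge\Omega(1)\cdot e^{-O(Ks^2)}$. The map $X\mapsto X'$ is injective, and the pairs $(H,X)$ considered have total probability at least $1/48$. Summing over them proves~\eqref{eq:change}.
\end{proof}

\section*{Conclusion and Future Work}

We have shown that pure edge privacy, with a budget of the smallest possible order, is compatible with exact recovery in optimal sublinear time. When $\eps$ is too small to reach the non-private threshold, we do not claim that the constant in~\eqref{eq:cond} is optimal. It would be interesting to attain the best constant within the same time. Other natural directions are more than two communities, and the degree-heterogeneous model of~\cite{CMS,source}, which our analysis does not cover.

\appendix
\section{Proof of Claim~\ref{claim:calc}}\label{app:calc}

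Put $\bar p=p(1-q)$ and $\bar q=q(1-p)$, so that $\bar p-\bar q=p-q$. Expanding the product in $\phi$ gives $\phi=-\log(1-f)\ge f$, where
\[
f(t)=(1-e^{-t})(\bar p-\bar qe^t).
\]
Note that $f(t)\le p-q$ for $t\geq0$.

\paragraph{Part (a).}
Let $t_1$ maximize $\phi$ on $[0,\eps]$, and let $t_0<t_1$ be the least positive solution of $N\phi(t_0)=(1+\gamma/2)\ell$. Set $\theta=\frac{1+\gamma/2}{1+\gamma}\le1-2\gamma/5$. The function $\phi$ is concave, with $\phi(0)=0$ and $\phi'(0)=p-q$. So $t_0\le\theta t_1\le(1-\gamma/4)\eps$ and $Mt_0\ge(1+\gamma/2)\ell$. It remains to show that $t_0\le C_1\ell/M$.

Suppose $M\ge6\ell$. Since $f'(t_0)=\bar pe^{-t_0}-\bar qe^{t_0}\ge0$, we have $\bar qe^{t_0}\le\sqrt{\bar p\bar q}\le(\bar p+\bar q)/2$. Hence $\phi(t_0)\ge(1-e^{-t_0})(p-q)/2$. This gives $1-e^{-t_0}\le3\ell/M\le1/2$, and so $t_0\le6\ell/M$.

Suppose $M<6\ell$. Then $p-q=o(1)$, so $\phi(t_1)=(1+o(1))f(t_1)$. Since $t_0<t_1$,
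\[
(1-e^{-t_0})f(t_1)\le f(t_0)\le\phi(t_0)\le\theta\phi(t_1).
\]
Therefore $1-e^{-t_0}\le\theta+o(1)\le1-\gamma/4$, and $t_0\le\log(4/\gamma)\le C_1\ell/M$.

\paragraph{Part (b).}
The hypotheses give $Ms\ge16\ell$ and $\eps M\ge4\ell$. So $t=4\ell/M$ is at most $\min\{\eps,s/4\}$, and
\[
\phi(t)\ge p(1-e^{-t})-q(e^t-1)\ge(p-q)t-2pt^2\ge(p-q)t/2 .
\]
Thus $N\phi(t)\ge2\ell\geq(1+\gamma)\ell$.

\paragraph{Part (c).}
If $p\le1/2$, then $0\le f(t_1)\le1/2$, and so
\[
\phi(t_1)\le2f(t_1)\le2\big(\sqrt{\bar p}-\sqrt{\bar q}\big)^2\le2(p-q)^2/\bar p\le4(p-q)s .
\]
The first inequality in~\eqref{eq:cond} then gives $Ms\ge\ell/4\ge\gamma\ell$. \qed

\end{document}
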